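# Beyond Iteration: The Communication Cost of Guiding Clients in One Round

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server can send each new query to the client whose data it most resembles. Under a density ratio model, the router is a logistic regression on client identity in which every client sees only one label. Existing routing methods fit it over many rounds. We determine what it costs to fit it in one. Suppose that the embeddings have dimension $d$, the baseline distribution is unspecified, and the tilt between clients has norm at most $H\le1$. For large local sample size $n$, matching the accuracy of the pooled estimator takes $\exp\{\Theta(H\sqrt d)\}$ bits per client, up to a factor $\mathrm{poly}(d)\log n$. With two rounds, $O(d\log n)$ bits suffice. The upper bound comes from a summary whose number of entries does not grow with $n$, and which recovers the efficient estimator up to any fixed fraction of its statistical error. The lower bound holds for all randomized one-round protocols, even when the model is exactly correct.

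## 1 Introduction

Differences between clients are usually an obstacle in federated learning (FL). Wang et al. (2026a) put them to use. Their method, FedDRM, describes each client's feature distribution as an exponential tilt of a common baseline, following the density ratio model (DRM) of Anderson (1979). Profiling out the baseline leaves a classifier of client identity, which the server uses to route queries.

This classifier is hard to train, because all records at a client carry the same label. No client can fit it locally, so there are no local estimates to average. FedDRM uses repeated gradient exchanges, and its error bound contains a term caused by the resulting drift.

Think of a referral network of hospitals. Ideally, each hospital would deposit one summary of its patients, the server would build the router from the deposits, and a new hospital could join without the others doing anything. Whether this is possible depends on the following question.

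> *How large must a single upload be if the router is to be as accurate as one trained on the pooled data?*

Three lines of work come close to this question. The first develops DRM routing, through latent mixtures (Wang et al., 2026b) and referral on graphs (Ma et al., 2026). For a fixed embedding, Ma et al. obtain estimation error $O_p(n^{-1/2}+R^{-1/2})$ after $R$ updates. These methods are iterative. The second studies one-round estimation. Averaging works when each client can estimate the target alone (Zhang et al., 2013). Polynomial summaries of the likelihood are another option (Huggins et al., 2017; Montagnani et al., 2026). Without a consistent expansion point, however, a polynomial of fixed degree leaves an error that does not vanish with $n$. The third proves that interaction helps. Arjevani and Shamir (2015) give a one-round lower bound of order $d^2$ for quadratic objectives. Dagan and Feldman (2020) give exponential lower bounds for large-margin classification and for a specially constructed convex loss, with one record per user. *These results do not determine the cost when the model is correct and each client may process a large sample in any way it likes.*

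We answer the question with three contributions. *First*, we give a one-round protocol that attains the pooled rate with $\mathrm{poly}(d)\exp\{O(H\sqrt d)\}$ numbers per client, however large $n$ is. It can also come arbitrarily close to semiparametric efficiency. *Second*, we prove that $\exp\{\Omega(H\sqrt d)\}$ bits are necessary, even to come within an exponentially large factor of that rate. *Third*, we deduce an exponential separation between one round and two. We also locate the largest heterogeneity for which a single upload of polynomial size suffices: $H$ of order $\log d/\sqrt d$.

## 2 Guiding Clients in One Round

### 2.1 Probabilistic description of the routing problem

We work with a fixed embedding and two clients. Remark 2.5 treats more clients. Client $i\in\{0,1\}$ holds $n$ independent embeddings drawn from $P_i$ on $\mathbb R^d$, $d\ge2$, with empirical measure $\hat P_i$. The two samples are independent. We write $Pf=\int f\,dP$. The DRM states that
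$$
dP_1/dP_0=e^{g},\qquad g(x)=\gamma+\xi^\top x. \tag{1}
$$
For $d^{-1/2}\le H\le1$, let $\mathcal P(d,H,\kappa)$ consist of the pairs satisfying (1) with $|\xi|\le H$ such that, under each $P_i$ and for every unit vector $v$,
$$
|X|\le\kappa\sqrt d,\qquad \mathrm{Cov}(X)\succeq\kappa^{-1}I,\qquad \mathbb E\exp\big[\{v^\top(X-\mathbb EX)\}^2/\kappa^2\big]\le2 .
$$
The baseline is otherwise arbitrary and need not have a density. Throughout, $\kappa\ge1$ is a constant and
$$\rho=H\sqrt d .$$

A query drawn from $(P_0+P_1)/2$ comes from client 1 with conditional probability $p=e^g/(1+e^g)$. We measure a router $\hat p:\mathbb R^d\to[0,1]$ by its excess cross-entropy,
$$
\mathcal R(\hat p)=\tfrac12(P_0+P_1)\,\mathrm{KL}\{\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\hat p)\}.
$$
Let $\|\cdot\|$ denote the norm of $L^2(P_0+P_1)$ for functions and the operator norm for matrices. If $\hat p$ has logit $\hat g$, then $\mathcal R(\hat p)\le\|\hat g-g\|^2/16$. Pooled logistic regression has the parametric rate $d/n$.

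In a *one-round protocol with $B$ bits*, each client sends one of at most $2^B$ messages, computed from its own sample and a public random seed. The server outputs a router from the messages and the seed. Private randomness can be included in the seed, and computation is unrestricted. Let $B_1(A)$ be the least $B$ for which some such protocol achieves $\mathcal R\le Ad/n$ with probability at least $2/3$ on every member of $\mathcal P(d,H,\kappa)$.

**Theorem 2.1 (The cost of one round).** *There is an absolute constant $\kappa_0$ such that, for each $\kappa\ge\kappa_0$, there are $A_0$ and $C$ with the following property. If $\rho\ge C\log d$ and $\log n\ge C\rho\log d$, then*
$$
e^{\rho/200}\ \le\ B_1(A)\ \le\ e^{C\rho}\log n\qquad\text{for all }A_0\le A\le e^{\rho/200}.
$$
*With two rounds, $Cd\log n$ bits suffice for $A=A_0$.*

See App. D for the proof, which combines the results below.

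### 2.2 A simple dual identity

Set $\sigma^2=H/\sqrt d$ and define
$$
w_t(x)=\exp\{t^\top x-\sigma^2|x|^2/2\},\qquad \Psi_i(t)=\log P_iw_t,\qquad \psi_i(t)=\log\hat P_iw_t .
$$
A star denotes the convex conjugate, so $\Psi_i^*(a)=\sup_t\{t^\top a-\Psi_i(t)\}$. By (1), $\Psi_1(t)=\gamma+\Psi_0(t+\xi)$. Wherever the conjugates are finite, it follows that
$$
\boxed{\ \Psi_0^*(a)-\Psi_1^*(a)=g(a).\ } \tag{2}
$$

The routing score is therefore a difference of two quantities that the clients can estimate separately. The identity is exact, so finitely many evaluation points $a$, which we call *anchors*, cause no approximation bias.

Two difficulties remain. The clients must choose common anchors without communicating, and the estimate at a single anchor can be very noisy.

### 2.3 The one-round algorithm

To find common anchors we use correlated sampling, in its Poisson form (Kleinberg and Tardos, 2002; Li and Anantharam, 2021). If client $i$'s sample affinely spans $\mathbb R^d$, then $\nabla\psi_i$ is a diffeomorphism onto its image. Call its inverse $t_i(\cdot)$. Let $\varphi_\sigma$ be the density of $N(0,\sigma^2I)$. For $t\sim\varphi_\sigma$, the point $\nabla\psi_i(t)$ has density
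$$
q_i(a)=\varphi_\sigma(t_i(a))\big/\det\nabla^2\psi_i(t_i(a))
$$
on that image, and $q_i=0$ elsewhere. The unknown Jacobians nearly cancel in $q_0/q_1$, because $\nabla\Psi_0$ and $\nabla\Psi_1$ are translates of each other.

To remove the excess noise we average over anchors. With $\tilde x=(1,x)$, Gaussian integration gives
$$
\mathbb E_{t\sim\varphi_\sigma}\{(1,t/\sigma^2)\,w_t(x)\}=\tilde x. \tag{3}
$$
The weights $w_t$ are familiar from stochastic localization (Eldan, 2013) and positive random features (Choromanski et al., 2021).

> **Algorithm 1: Routing from shared anchors**
>
> **Input:** integers $L\le N$. The public seed is a unit-rate Poisson process of points $(a,y)\in\mathbb R^d\times(0,\infty)$. Each point has an independent uniform tag of $\lceil3\log_2N\rceil$ bits.
>
> 1. Client $i$ lists the points with $y\le Nq_i(a)$, in increasing order of $y/q_i(a)$. It reports failure if its sample does not span or if there are more than $2N$ points.
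> 2. For each listed point it uploads the tag, $a$, $t_i(a)$ and $\psi_i(t_i(a))$. Real numbers are clipped to $[-n,n]$ and rounded to multiples of $1/n$.
> 3. The server takes the first $L$ anchors $a_1,\dots,a_L$ of client 0 and finds their tags in the list of client 1. It computes
> $$Y_j=\psi_0^*(a_j)-\psi_1^*(a_j),\qquad M_j=e^{\psi_0(t_0(a_j))},\qquad \ell_j=(1,t_0(a_j)/\sigma^2).$$
> 4. It outputs the affine logit $\hat g$ that solves the linear system
> $$\textstyle\sum_{j\le L}\ell_jM_j\{Y_j-\hat g(a_j)\}=0. \tag{4}$$
> If any step fails, it outputs $\hat g=0$.

To compare the result with pooled estimation, write
$$
Df=\hat P_1(e^{-g}f)-\hat P_0f,\qquad G_h=P_0(h\tilde x\tilde x^\top),\qquad g^{(h)}(x)=g(x)+\tilde x^\top G_h^{-1}D(h\tilde x)
$$
for a weight function $h$. The pooled logistic score at the truth is $D(p\tilde x)$, and its information matrix is $G_p$. Thus $g^{(p)}$ is the first-order expansion of the pooled estimator (Prentice and Pyke, 1979), which is semiparametrically efficient (Breslow et al., 2000). It satisfies $\mathbb E\|g^{(p)}-g\|^2\ge(d-1)/n$; see App. A.5.

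**Theorem 2.2 (Upper bound).** *Let $0<\delta<1/2$ and $\Lambda=de^{\rho}/\delta$.*

*(a) There are $C=C(\kappa)$ and $L,N\le\Lambda^C$, not depending on $n$, such that the following holds for $n\ge\Lambda^C$. Algorithm 1 sends at most $\Lambda^C\log n$ bits per client. For every member of $\mathcal P(d,H,\kappa)$, there is an event $\mathcal E$ of probability at least $1-\delta$ with*
$$\mathbb E\big[\|\hat g-g\|^2\,1_{\mathcal E}\big]\le Cd/n .$$

*(b) Let $\varepsilon>0$, and allow $C$ to depend on $\varepsilon$. By solving (4) a second time with different vectors $\ell_j$, the server obtains from the same uploads an estimate $\hat g'$ with*
$$\mathbb E\big[\|\hat g'-g^{(p)}\|^2\,1_{\mathcal E}\big]\le\varepsilon d/n .$$

See App. A for the proof.

**Remark 2.3 (Where $\sqrt d$ comes from).** Making the lists overlap costs a power of $e^{H^2/\sigma^2}$. Averaging out the weights costs a power of $e^{\sigma^2d}$. Our choice of $\sigma$ makes both exponents equal to $H\sqrt d$.

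With a second round, client 0 can simply name an anchor, its sample mean. The resulting estimator is classical moment matching (Qin, 1998; Hainmueller, 2012). We record its guarantee for comparison and prove it in App. B.

**Proposition 2.4 (Two rounds).** *There is $C=C(\kappa)$ such that, for $n\ge Cd^2$, a two-round protocol with $Cd\log n$ bits achieves $\mathcal R\le Cd/n$ with probability at least $2/3$.*

**Remark 2.5 (Many clients).** Suppose that $(P_0,P_i)\in\mathcal P(d,H,\kappa)$ for $i=1,\dots,m-1$. Every client runs steps 1–2 once, with $\delta/m$ in place of $\delta$. The server compares each upload with that of client 0 and takes the softmax of the estimated logits. Outside an event of probability $\delta$, the expected excess cross-entropy is again $O(d/n)$; see App. B. Uploads grow by a factor $\mathrm{poly}(m)$, and the $m$ clients may arrive at different times.

## 3 A Matching Lower Bound

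**Theorem 3.1 (Lower bound).** *There are absolute constants $\kappa_0,J_0,c>0$ with the following property. Let $\kappa\ge\kappa_0$, let $J$ be an integer with $J_0\le J\le\rho/100$, and put*
$$
\alpha=(36J/\rho)^{2J},\qquad K=(3600H^{-2}\log n)^J .
$$
*Suppose that $n\ge\max\{d,K^8\}$ and $1\le B\le n$. For every one-round protocol with $B$ bits, there is a member of $\mathcal P(d,H,\kappa)$ on which, with probability at least $0.45$,*
$$
\mathcal R(\hat p)\ \ge\ \frac{c}{nB\alpha+dK^3\sqrt{nB}} . \tag{5}
$$

The proof is in App. C. It places the clients near Gaussians centered at $u$ and $v$, so that neither knows the direction $v-u$. It then perturbs the log baseline by a harmonic polynomial $\chi$, chosen so that $\chi$ vanishes to order $J$ at $u$ and $\chi-1$ vanishes to order $J$ at $v$.

Constants disappear on normalization. Each client therefore sees only a high-degree perturbation in a direction it does not know, and a short message retains almost none of it. Yet the two normalizing constants move by different amounts, so the correct router changes.

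Hiding a signal in high degrees along an unknown direction follows Diakonikolas et al. (2017); Dagan and Feldman (2020) also use moment matching. Bounding the Fisher information of a message follows Barnes et al. (2020). The step specific to our problem is to hide one perturbation from both clients while keeping the DRM exact. Using harmonic polynomials yields the exponent $\sqrt d$.

**Remark 3.2 (Guiding new queries).** For $H=1$, the bound (5) also holds for the excess probability of sending a query to a client other than its source. The obstruction thus affects the routing decisions as well as the fitted probabilities. See the end of App. C.

**Remark 3.3 (The role of the baseline).** If the baseline is known up to a tilt, the two sample means are sufficient statistics. The exponential cost comes from leaving the baseline unspecified.

## 4 Conclusion

A router with pooled accuracy can be built from one upload per client, although each client sees a single label. The number of uploaded values need not grow with the sample size. It must grow exponentially in $H\sqrt d$, and a second round removes that cost. The upper bound assumes a fixed embedding and a correct DRM, and it carries no formal privacy guarantee. The best constant in the exponent, and the one-round cost when the embedding is also learned, remain open.

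## References

- Anderson, J. A. (1979). Multivariate logistic compounds. *Biometrika*.
- Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- Breslow, N. E., Robins, J. M. and Wellner, J. A. (2000). On the semi-parametric efficiency of logistic regression under case-control sampling. *Bernoulli*.
- Choromanski, K. et al. (2021). Rethinking attention with Performers. *ICLR*.
- Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.
- Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.*
- Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
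- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis*.
- Huggins, J., Adams, R. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*.
- Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships. *JACM*.
- Li, C. T. and Anantharam, V. (2021). A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*.
- Ma, Y., Wang, C. and Zhang, Q. (2026). Learning to refer: inference-time collaboration in decentralized federated learning. arXiv:2610.26800.
- Montagnani, L., Coolen, A. C. C. and Jonker, M. A. (2026). An accurate and single-communication federated inference algorithm. arXiv:2608.27063.
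- Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika*.
- Qin, J. (1998). Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika*.
- Steinke, T. and Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. *COLT*.
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Wang, Z., Zhang, X., Zhang, X., Liu, Y. and Zhang, Q. (2026a). Beyond aggregation: guiding clients in heterogeneous federated learning. *ICLR*; arXiv:2509.23049.
- Wang, Z., Li, P., Yang, G. and Zhang, Q. (2026b). FedSPM: routing-enabled federated learning under dual heterogeneity via semiparametric mixture. arXiv:2607.04085.
- Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *JMLR*.

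## A Mathematical Details Behind Algorithm 1

### A.1 A local inversion lemma

**Lemma A.1.** *Let $\psi(t)=\log\int e^{t^\top x}d\nu(x)$ for a finite nonzero measure $\nu$ on $\{|x|\le r\}$. Then*
$$e^{-2r|v|}\nabla^2\psi(t)\preceq\nabla^2\psi(t+v)\preceq e^{2r|v|}\nabla^2\psi(t).$$
*Suppose also that $\nabla^2\psi(t)\succeq\lambda I$ with $\lambda>0$, and that $\epsilon=|a-\nabla\psi(t)|\le\lambda/(16r)$. Then $\nabla\psi(s)=a$ for some $s$ with $|s-t|\le4\epsilon/\lambda$, and*
$$0\le\psi^*(a)-\{t^\top a-\psi(t)\}\le4\epsilon^2/\lambda .$$

*Proof.* The Hessian is the covariance of the normalized tilt of $\nu$. The tilts at $t$ and $t+v$ have density ratio within $e^{\pm2r|v|}$. Since a variance is a minimum of second moments, the first claim follows.

For the second, assume $\epsilon>0$. For $|v|\le1/(4r)$ we have
$$\psi(t+v)-\psi(t)-v^\top a\ge-\epsilon|v|+0.3\lambda|v|^2 .$$
The left side is convex, vanishes at $0$, and is positive on $|v|=4\epsilon/\lambda$. Its global minimum therefore lies inside this sphere and is at least $-4\epsilon^2/\lambda$. ∎

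### A.2 Notation and moment bounds

Take $L=\lceil\Lambda^{C_1}\rceil$, $N=\lceil\Lambda^{C_2}\rceil$ and $n\ge\Lambda^{C_3}$, where $C_1,C_2,C_3$ are chosen sufficiently large in this order. In this appendix $C$ never depends on $C_1,C_2,C_3$. We write $O_*(z)$ for a quantity of norm at most $\Lambda^{C'}z$, where $C'$ may depend on $\kappa$, $\varepsilon$ and $C_1$, but not on $C_2$ or $C_3$. In particular, the choice of $C_3$ makes every $O_*(n^{-1/2})$ term below small. We ignore rounding until the end of A.4.

Put $r=\kappa\sqrt d$. Then $\sigma^2r^2=\kappa^2\rho$, $|\xi|^2/\sigma^2\le\rho$ and $1/d\le\sigma^2\le1$. Since $P_0e^g=1$, we have $|g|\le2\kappa\rho$ on $\{|x|\le r\}$. For $t\sim\varphi_\sigma$, $|x|\le r$ and $|k|\le4$,
$$
\mathbb E\,w_t(x)^k=e^{(k^2-k)\sigma^2|x|^2/2}\le\Lambda^C,\qquad \mathbb E\frac{\varphi_\sigma(t)}{\varphi_\sigma(t-\xi)}=e^{|\xi|^2/\sigma^2}\le\Lambda. \tag{6}
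$$

Let $\mu$ and $\Sigma$ be the mean and covariance of $P_0$, and put $G=P_0\tilde x\tilde x^\top$. We have
$$g(x)=\xi^\top(x-\mu)-\log P_0e^{\xi^\top(X-\mu)},\qquad |G^{-1/2}\tilde x|^2=1+(x-\mu)^\top\Sigma^{-1}(x-\mu).$$
The conditions defining $\mathcal P$ therefore give, for $|x|\le r$ and every affine function $\Delta$,
$$
P_0e^{\pm2g}\le C,\qquad P_0\Delta^4\le C(P_0\Delta^2)^2,\qquad |G^{-1/2}\tilde x|^2+\|G\|+\|G^{-1}\|\le Cd. \tag{7}
$$
By Cauchy–Schwarz, $P_0(e^{\pm g}\Delta^2)\le CP_0\Delta^2$. It is thus enough to bound errors in $L^2(P_0)$.

Finally, for any function $f$ independent of the samples,
$$
\mathbb E\big[|Df|^2\mid f\big]\le n^{-1}P_0\{(1+e^{-g})|f|^2\}. \tag{8}
$$

### A.3 The first $L$ anchors are shared

Condition on both samples. Order all Poisson points with $q_0(a)>0$ by $z=y/q_0(a)$, and let $t_{(j)}=t_0(a_j)$. By the mapping theorem, the pairs $(t_{(j)},z_j)$ form a Poisson process with intensity $\varphi_\sigma(t)\,dt\,dz$. Hence the $t_{(j)}$ are i.i.d. with density $\varphi_\sigma$, and the $z_j$ are unit-rate arrival times. If client 0's sample does not span, define these variables with the same law using auxiliary randomness. They are then independent of both samples.

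Write $w_j=w_{t_{(j)}}$. Apply (6), the Markov and Chebyshev inequalities, and a union bound. With probability at least $1-\delta/4$, for all $j\le L$ and $f\in\{1,x,xx^\top\}$,
$$
|t_{(j)}|+P_0w_j+P_0(1/w_j)+\frac{\varphi_\sigma(t_{(j)})}{\varphi_\sigma(t_{(j)}-\xi)}=O_*(1), \tag{9}
$$
$$
\hat P_0(w_jf)\ \text{ and }\ \hat P_1(e^{-g}w_jf)\ \text{ both equal }\ P_0(w_jf)+O_*(n^{-1/2}). \tag{10}
$$
We work on this event. By Jensen's inequality, $1/P_0w_j=O_*(1)$.

Let $\mu_j$ and $\Sigma_j$ be the mean and covariance of the measure $w_jP_0/P_0w_j$. For a unit vector $v$,
$$
\kappa^{-1}\le P_0\{v^\top(x-\mu_j)\}^2\le2rP_0|v^\top(x-\mu_j)|\le2r\big\{v^\top\Sigma_jv\cdot P_0w_j\cdot P_0(1/w_j)\big\}^{1/2}.
$$
Thus $\Sigma_j^{-1}=O_*(1)$.

For every $t$ we have
$$\psi_1(t-\xi)=\gamma+\log\hat P_1(e^{-g}w_t). \tag{11}$$
By (10), both $\psi_0$ at $t_{(j)}$ and $\psi_1$ at $t_{(j)}-\xi$ have gradient $\mu_j+O_*(n^{-1/2})$ and Hessian $\Sigma_j+O_*(n^{-1/2})$. In particular, both samples span. Apply Lemma A.1 to $\psi_1$ with $a=a_j=\nabla\psi_0(t_{(j)})$. It gives
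$$
t_1(a_j)=t_{(j)}-\xi+O_*(n^{-1/2}),\qquad \nabla^2\psi_1(t_1(a_j))=\Sigma_j+O_*(n^{-1/2}),
$$
$$
\psi_1^*(a_j)=(t_{(j)}-\xi)^\top a_j-\psi_1(t_{(j)}-\xi)+O_*(n^{-1}). \tag{12}
$$

The two Jacobian determinants at $a_j$ therefore have ratio $1+O_*(n^{-1/2})$. Together with (9), this shows that $q_0(a_j)/q_1(a_j)=O_*(1)$. With probability at least $1-1/L$ we have $z_L\le2L$. In that case $y_j/q_i(a_j)=O_*(1)$ for both clients and all $j\le L$, and this is at most $N$ once $C_2$ is large.

Each list has a Poisson$(N)$ number of points. The probability that a list is too long, or that two distinct listed points share a tag, is at most $10/N$. So, with probability at least $1-\delta/2$, steps 1–3 succeed and (9)–(12) hold.

### A.4 Proof of Theorem 2.2(a)

Since $M_j=\hat P_0w_j$, equations (11) and (12) give
$$Y_j=g(a_j)+\log(1+Dw_j/M_j)+O_*(n^{-1}).$$
By (10), $Dw_j=O_*(n^{-1/2})$. Hence
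$$
M_j\{Y_j-g(a_j)\}=Dw_j+O_*(n^{-1}). \tag{13}
$$

We analyze (4) for general vectors $\ell_j=\ell(t_{(j)})$, where $\ell$ is a deterministic function satisfying
$$
\mathbb E_t\{\ell(t)w_t(x)\}=h(x)\tilde x,\qquad \mathbb E_t|\ell(t)|^4\le\Lambda^C,\qquad 0\le h\le1,\qquad G_h\succeq G/C. \tag{14}
$$
By (3), the choice in Algorithm 1 satisfies (14) with $h=1$.

Put $f=L^{-1}\sum_j\ell_jw_j$ and $\hat G=\hat P_0(f\tilde x^\top)$. Let $\beta$ and $\hat\beta$ be the coefficient vectors of $g$ and $\hat g$. For affine $\Delta$ we have $M_j\Delta(a_j)=\hat P_0(w_j\Delta)$. By (13), the system (4) therefore reads
$$
\hat G(\hat\beta-\beta)=Df+O_*(n^{-1}). \tag{15}
$$

The function $f$ is an average of $L$ i.i.d. terms and is independent of the samples. By (6) and (14), $\mathbb E|f(x)-h(x)\tilde x|^2\le\Lambda^C/L$ for all $|x|\le r$. Using (8) and $n\ge L$, we obtain
$$
\mathbb E\|\hat G-G_h\|^2\le\frac{\Lambda^C}{L},\qquad \mathbb E|D(f-h\tilde x)|^2\le\frac{\Lambda^C}{Ln},\qquad \mathbb E|D(h\tilde x)|^2\le\frac{\Lambda^C}{n}.
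$$
For large $C_1$, outside a further event of probability $\delta/4$, the matrix $\hat G$ is invertible and $\|\hat G^{-1}-G_h^{-1}\|\le\Lambda^C/\sqrt L$. Let $\mathcal E$ be the intersection of the good events. On $\mathcal E$,
$$
\hat\beta-\beta-G_h^{-1}D(h\tilde x)=(\hat G^{-1}-G_h^{-1})D(h\tilde x)+\hat G^{-1}D(f-h\tilde x)+O_*(n^{-1}).
$$
For any prescribed constant $\eta>0$, large $C_1$ and $C_3$ thus give
$$
\mathbb E\big[\|\hat g-g^{(h)}\|^21_{\mathcal E}\big]\le\frac{\Lambda^C}{Ln}+O_*(n^{-2})\le\frac{\eta}{n}. \tag{16}
$$
For $h=1$, (7) and (8) give $\mathbb E\,P_0(g^{(1)}-g)^2=\mathbb E|G^{-1/2}D\tilde x|^2\le Cd/n$. This proves the risk bound. Equation (15) also shows that $\hat\beta-\beta=O_*(n^{-1/2})$ on $\mathcal E$.

It remains to account for rounding. On $\mathcal E$, all numbers used by the server are $O_*(1)$, so none is clipped. Rounding changes the coefficients of (4) by $O_*(1/n)$. Since $\hat G^{-1}=O_*(1)$, it changes the solution by $O_*(1/n)$, which (16) absorbs. Each upload has $O\{N(d\log n+\log N)\}$ bits. ∎

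### A.5 Proof of Theorem 2.2(b)

For affine $\Delta$, Cauchy–Schwarz gives $(P_0\Delta^2)^2\le P_0(p\Delta^2)\,P_0\{(1+e^{-g})\Delta^2\}$. Hence $G_p\succeq G/C$.

Fix a small $\eta>0$. By (7), the laws of $g(X)$ are tight, uniformly over the model class and over $d$. By Fejér's theorem, there is a real trigonometric polynomial $h_0(z)=\sum_kb_ke^{\mathrm i\tau_kz}$ with values in $[0,1]$, depending only on $(\kappa,\eta)$, such that $h=h_0\circ g$ satisfies $P_0(h-p)^4\le\eta^4$. By (7) and (8), with constants depending only on $\kappa$,
$$
\|G^{-1/2}(G_h-G_p)G^{-1/2}\|\le C\eta,\qquad \mathbb E|G^{-1/2}D\{(h-p)\tilde x\}|^2\le C\eta^2d/n,
$$
and $\mathbb E|G^{-1/2}D(p\tilde x)|^2\le Cd/n$. For small $\eta$, it follows that $G_h\succeq G/C$ and
$$\mathbb E\|g^{(h)}-g^{(p)}\|^2\le C\eta^2d/n. \tag{17}$$

Shifting the Gaussian in (3) shows that, for real $b$,
$$\mathbb E_t\big[e^{b^\top t/\sigma^2-b^\top b/(2\sigma^2)}\,(1,(t-b)/\sigma^2)\,w_t(x)\big]=e^{b^\top x}\tilde x .$$
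Both sides are entire in $b$, so the identity also holds for $b=\mathrm i\tau_k\xi$. Therefore the real function
$$
\ell(t;\beta)=\sum_kb_k\exp\Big\{\mathrm i\tau_k\Big(\gamma+\frac{\xi^\top t}{\sigma^2}\Big)+\frac{\tau_k^2|\xi|^2}{2\sigma^2}\Big\}\Big(1,\frac{t-\mathrm i\tau_k\xi}{\sigma^2}\Big)
$$
satisfies (14), with an exponent $C$ that now also depends on $\eta$. Intersect $\mathcal E$ with the good event for the corresponding matrix $\hat G$. The total failure probability is still at most $\delta$.

The server does not know $\beta$, so it uses $\ell_j=\ell(t_{(j)};\hat\beta)$ with $\hat\beta$ from part (a). This changes each $\ell_j$ by $O_*(n^{-1/2})$. The residuals in (13) are also $O_*(n^{-1/2})$, so the solution of (4) changes by $O_*(1/n)$. Thus (16) holds for $\hat g'$. Combining it with (17) and taking $\eta$ small proves (b). ∎

For the benchmark quoted in Section 2.3, use $p^2(1+e^{-g})=p$. It shows that $G_p^{-1}D(p\tilde x)$ has covariance $(G_p^{-1}-2e_0e_0^\top)/n$, where $e_0=(1,0,\dots,0)$. Since $G_p\preceq G$, we get $\mathbb E\,P_0(g^{(p)}-g)^2\ge(d-1)/n$.

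## B Two Rounds and Many Clients

*Proof of Proposition 2.4.* Take $\sigma=0$ in the definition of $\psi_1$. Client 0 sends its sample mean $a$, which the server forwards. Client 1 solves $\nabla\psi_1(s)=a$ and returns $\hat g(x)=\psi_1(s)-s^\top x$. Numbers are clipped and rounded as in Algorithm 1, which does not affect the bounds below.

By (7) and Chebyshev's inequality, the following bounds hold together with probability at least $2/3$. We have $|a-\mu|\le C\sqrt{d/n}$. For $f=1,x,xx^\top$, the error $\hat P_1(e^{-g}f)-P_0f$ has norm at most $C/\sqrt n$, $C\sqrt{d/n}$ and $Cd/\sqrt n$, respectively.

If $n/d^2$ is large, then $|a-\nabla\psi_1(-\xi)|\le C\sqrt{d/n}$ and $\nabla^2\psi_1(-\xi)\succeq I/(2\kappa)$. Lemma A.1 gives $|s+\xi|\le C\sqrt{d/n}$ and
$$\hat g(a)=-\psi_1^*(a)=g(a)+O(n^{-1/2}+d/n).$$
Since $\|\Sigma\|\le C$, it follows that $\|\hat g-g\|^2\le Cd/n$. ∎

*Proof of Remark 2.5.* Let $\Delta_i$ be the error in the $i$th logit, with $\Delta_0=0$. On the intersection of the good events, $|\Delta_i|=O_*(n^{-1/2})\le1$ on the support. If $p_i$ are the true routing probabilities, the pointwise excess cross-entropy is
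$$\textstyle\log\sum_ip_ie^{\Delta_i}-\sum_ip_i\Delta_i\le\sum_ip_i\Delta_i^2 .$$
Integrating against $m^{-1}\sum_iP_i$ gives $m^{-1}\sum_iP_i\Delta_i^2$. Now apply Theorem 2.2(a). ∎

## C Proof of the Lower Bound

All constants in this appendix are absolute, and $Z\sim N(0,I_d)$. Put
$$T=\lceil\sqrt{nB}\rceil\le n,\qquad \lambda=10\sqrt{\log n},$$
so that $K=(6\lambda/H)^{2J}$. The hypotheses imply $d\ge10^4$, $J\le\log n$, $3600J\log n\le K$ and $\alpha\le e^{-2J}$.

We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite $k\times k$ matrices $Y_j$ with $\|Y_j\|\le b$, it gives
$$
\textstyle\mathbb E\|\sum_jY_j\|\le2\|\sum_j\mathbb EY_j\|+b\log k. \tag{18}
$$

### C.1 Perturbations hidden from both clients

We use the polynomial that underlies the wavelet filters of Daubechies (1988):
$$
F(z)=\sum_{j=J}^{2J-1}\binom{2J-1}{j}z^j(1-z)^{2J-1-j}=\sum_{j=J}^{2J-1}f_jz^j .
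$$
The binomial theorem gives $F(z)+F(1-z)=1$ and $\sum_j|f_j|\le9^J$.

For orthonormal pairs $(\theta_k,\eta_k)$ in $\mathbb R^d$, $k\le T$, set
$$
\omega_k=\theta_k+\mathrm i\eta_k,\qquad \chi_k^\pm(x)=\pm\,\mathrm{Re}\,F(\pm\omega_k^\top x/H).
$$
Since $\omega_k^\top\theta_k=1$,
$$
\chi_k^+(x-u)=1+\chi_k^-(x-v)\qquad\text{whenever }v=u+H\theta_k. \tag{19}
$$

**Lemma C.1.** *The pairs can be chosen so that, for both signs and all $a\in\mathbb R^T$,*
$$\textstyle\mathbb E\{\sum_ka_k\chi_k^\pm(Z)\}^2\le\Gamma|a|^2,\qquad\text{where }\Gamma=C(T\alpha+K^3).$$

*Proof.* Let $\mathcal H_j$ be the space of complex homogeneous harmonic polynomials of degree $j$. These spaces are orthogonal in Gaussian $L^2$. They are inequivalent irreducible representations of the orthogonal group, and
$$\dim\mathcal H_j\ge\binom{d+j-2}{j}\ge\frac{(d/2)^j}{j!}.$$
Because $\omega_k^\top\omega_k=0$, the polynomial $(\omega_k^\top x)^j$ lies in $\mathcal H_j$. Its squared Gaussian norm is $2^jj!$.

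Draw the pairs independently and uniformly. For any real function $\phi$ of unit Gaussian norm, Schur orthogonality gives
$$
\mathbb E\langle\phi,\chi_k^\pm\rangle^2\le\sum_j\frac{f_j^2\,2^jj!}{H^{2j}\dim\mathcal H_j}\le81^J\max_{J\le j<2J}\Big(\frac{4j^2}{\rho^2}\Big)^j\le\alpha .
$$
The Gaussian norm of $\chi_k^\pm$ is at most $9^J(4J/H^2)^J\le K$. All these functions lie in a space of dimension at most $(d+1)^{2J}\le e^K$. By (18),
$$\textstyle\mathbb E\|\sum_k\chi_k^\pm\otimes\chi_k^\pm\|\le2T\alpha+K^3 .$$
This operator has the same norm as the Gram matrix of the $\chi_k^\pm$. Choose pairs for which the sum of the two norms is at most its mean. ∎

### C.2 The baselines

Fix these pairs and define the convex sets
$$U=\{u:|u|\le2\sqrt d,\ \max_k|\omega_k^\top u|\le\lambda/2\},\qquad \Omega=2U.$$
We have $\mathbb P(Z\notin U)\le2/(9d)+Te^{-\lambda^2/8}\le10^{-4}$. Hence $N(u,I)$ gives $\Omega$ mass at least $1-10^{-4}$ for every $u\in U$.

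For $\zeta\in\mathbb C^{2JT}\cong\mathbb R^{4JT}$, let
$$
S_\zeta(x)=\mathrm{Re}\sum_{k\le T}\sum_{j=0}^{2J-1}\zeta_{kj}(\omega_k^\top x/\lambda)^j .
$$
Let $Q=[-b,b]^{4JT}$, where $b^{-2}=160JTd\log n\le dTK$. Define the convex set $\mathcal C=\{\zeta\in Q:\sup_\Omega|S_\zeta|\le1\}$.

The set $\mathcal C$ occupies at least $0.99$ of the volume of $Q$. Indeed, for uniform $\zeta$ and fixed $x\in\Omega$, Hoeffding's inequality gives
$$\mathbb P\{|S_\zeta(x)|>1/2\}\le2e^{-1/(32JTb^2)}=2n^{-5d}.$$
Each $S_\zeta$ with $\zeta\in Q$ is $n^2$-Lipschitz on $\Omega$, and $\Omega$ has a $1/(2n^2)$-net of size at most $n^{4d}$. A union bound proves the claim.

For $u\in U$ and $\zeta\in\mathcal C$, define the probability measure
$$
P_{u,\zeta}(dx)=\exp\{S_\zeta(x)-\nu(u,\zeta)\}\,1_\Omega(x)\,\varphi_1(x-u)\,dx,
$$
where $\nu$ is the log normalizer. Then $|\nu|\le1.001$, and on $\Omega$ the density relative to $N(u,I)$ lies in $[1/8,8]$.

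This measure is supported on $\{|x|\le4\sqrt d\}$ and is sub-Gaussian with an absolute constant. Its one-dimensional marginals have density at most $8/\sqrt{2\pi}$, so its covariance is bounded below by an absolute constant. If $u$ and $v=u+H\theta_k$ lie in $U$, then $(P_{u,\zeta},P_{v,\zeta})\in\mathcal P(d,H,\kappa_0)$, with
$$
g(x)=H\theta_k^\top(x-u)-H^2/2+\nu(u,\zeta)-\nu(v,\zeta). \tag{20}
$$

For $u\in U$, the coefficient bound on $F$ has two consequences. First, $|\chi_k^\pm(x-u)|\le K$ on $\Omega$. Second, expanding in powers of $\omega_k^\top x/\lambda$ gives
$$\chi_k^+(x-u)=S_{\pi(u,k)}(x)$$
for a vector $\pi(u,k)\in\mathbb R^{4JT}$ of $\ell_1$ norm at most $K$.

### C.3 What one message retains

Use the sign $+$ for client 0 and $-$ for client 1. Suppose the client has a sample $X_1,\dots,X_n$ from $P_{u,\zeta}$ and sends the message $\mathsf M$ using the seed $\Xi$. Put
$$
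m_k^\pm(u,\zeta)=\mathbb E\chi_k^\pm(X_1-u),\qquad W_k=\sum_{j\le n}\{\chi_k^\pm(X_j-u)-m_k^\pm\},\qquad I_k^\pm(u,\zeta)=\mathbb E\big(\mathbb E[W_k\mid\mathsf M,\Xi]\big)^2 .
$$

**Lemma C.2.** *For all $u\in U$ and $\zeta\in\mathcal C$,*
$$
\frac1T\sum_k(m_k^\pm)^2\le C(e^{-2J}+K^{-1}),\qquad \frac1T\sum_kI_k^\pm\le C\big(nB\alpha+K^3\sqrt{nB}\big).
$$

*Proof.* Let $\chi(x)=(\chi_k^\pm(x-u))_{k\le T}$. By Lemma C.1 and the density bound, $\|P_{u,\zeta}\chi\chi^\top\|\le8\Gamma$. Hence $\sum_k(m_k^\pm)^2\le8\Gamma$. Since $T\ge\sqrt n\ge K^4$, the first claim follows.

For the second we condition on a doubled sample, as in Steinke and Zakynthinou (2020). Draw $n$ independent pairs of independent observations. Let uniform signs $\epsilon_j$ decide which member of each pair the client receives. Let $W'$ be the analogue of $W$ for the unused members. Then $\mathbb E[W'\mid\mathsf M,\Xi]=0$ and $W-W'=\sum_j\epsilon_j\Delta_j$, where $\Delta_j$ is the difference of $\chi$ across the $j$th pair.

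Condition on the pairs and on $\Xi$, and put $V=\|\sum_j\Delta_j\Delta_j^\top\|$. Every unit projection of $\sum_j\epsilon_j\Delta_j$ has moment generating function at most $e^{y^2V/2}$. By Jensen's inequality, the mean of this vector given an event of probability $q$ has squared norm at most $2V\log(1/q)$. Averaging over the message values bounds the squared norm by $2VB$.

Now remove the conditioning on the pairs, again by Jensen's inequality, and apply (18) with $|\Delta_j|^2\le4TK^2$. This gives
$$
\textstyle\sum_kI_k^\pm\le2B\,\mathbb EV\le CB(n\Gamma+TK^2\log n).
$$
Divide by $T$, and use $T\ge\sqrt{nB}\ge B$ and $\log n\le K$. ∎

### C.4 Two indistinguishable instances

Set
$$\tau^{-2}=C'\big(nB\alpha+dK^3\sqrt{nB}\big)$$
with $C'$ large. In particular, $\tau\le b/(50K)$.

Draw $u\sim N(0,I)$, $k$ uniformly from $\{1,\dots,T\}$, and $\zeta$ uniformly from $Q$, all independently. Put $v=u+H\theta_k$ and $\zeta_s=\zeta+s\,\pi(u,k)$. Consider the event
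$$
\mathcal A=\{u,v\in U,\ \ \theta_k^\top v\le4,\ \ \zeta_0,\zeta_\tau\in\mathcal C\}.
$$
On $\mathcal A$, convexity gives $\zeta_s\in\mathcal C$ for all $0\le s\le\tau$.

The law of $(v,k)$ has density $\exp(H\theta_k^\top v-H^2/2)$ relative to that of $(u,k)$. This is at most $e^4$ when $\theta_k^\top v\le4$, and $\mathbb P(\theta_k^\top v>4)\le0.002$. For $u\in U$, translation by $\tau\pi(u,k)$ moves the uniform law on $Q$ by at most $\tau K/(2b)\le0.01$ in total variation. A union bound now gives $\mathbb P(\mathcal A)\ge0.9$.

For any nonnegative functions $\Phi_k$ and any $s\in[0,\tau]$,
$$
\max\big\{\mathbb E[1_{\mathcal A}\Phi_k(u,\zeta_s)],\ \mathbb E[1_{\mathcal A}\Phi_k(v,\zeta_s)]\big\}\le e^4\sup_{u'\in U,\ \zeta'\in\mathcal C}\frac1T\sum_{l\le T}\Phi_l(u',\zeta'). \tag{21}
$$
To see this, first integrate over $\zeta$ with $(u,k)$ fixed. Translation preserves volume and $\zeta_s\in\mathcal C$ on $\mathcal A$, so the integral is at most $|Q|^{-1}\int_{\mathcal C}\Phi_k(\cdot,\zeta')\,d\zeta'$. Then use the independence of $u$ and $k$, or the density bound for $(v,k)$.

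On $\mathcal A$, follow the path of instances $(P_{u,\zeta_s},P_{v,\zeta_s})$. The score of one observation at client 0 is $\chi_k^+(x-u)-m_k^+(u,\zeta_s)$. By (19), the score at client 1 is $\chi_k^-(x-v)-m_k^-(v,\zeta_s)$. These scores are bounded. So, given the seed, the derivative of each message probability is that probability times $\mathbb E[W_k\mid\mathsf M,\Xi]$.

The two messages are independent given the seed. The total variation distance between the server's views at $s=0$ and $s=\tau$ is therefore at most
$$
V_1=\frac12\int_0^\tau\Big\{\sqrt{I_k^+(u,\zeta_s)}+\sqrt{I_k^-(v,\zeta_s)}\Big\}\,ds .
$$

Again by (19),
$$\frac{d}{ds}\{\nu(v,\zeta_s)-\nu(u,\zeta_s)\}=1+m_k^-(v,\zeta_s)-m_k^+(u,\zeta_s).$$
The intercept in (20) thus moves by at least $\tau(1-V_2)$, where
$$V_2=\frac1\tau\int_0^\tau\big\{|m_k^+(u,\zeta_s)|+|m_k^-(v,\zeta_s)|\big\}\,ds .$$

Lemma C.2, (21) and Cauchy–Schwarz give
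$$
\mathbb E[1_{\mathcal A}(V_1+V_2)]\le C\tau\big(nB\alpha+K^3\sqrt{nB}\big)^{1/2}+C(e^{-2J}+K^{-1})^{1/2}\le0.05
$$
when $C'$ and $J_0$ are large. Fix a point of $\mathcal A$ with $V_1+V_2\le0.1$. It yields two instances whose server views are within $0.1$ in total variation, and whose logits differ by a constant of size at least $0.9\tau$.

The set $\Omega\cap\{|\theta_k^\top(x-u)|\le1\}$ has $N(u,I)$ mass at least $1/2$. On it, both logits are bounded by $4$ in absolute value, and both query distributions dominate $N(u,I)/16$. By Pinsker's inequality, the two risks of any router sum to at least $c\tau^2$. No output therefore has risk below $c\tau^2/2$ for both instances. The two probabilities of achieving such a risk sum to at most $1.1$, so one of them is at most $0.55$. This proves Theorem 3.1. ∎

*Proof of Remark 3.2.* Let $H=1$. By (20), the two optimal routing rules disagree on a slab orthogonal to $\theta_k$. The slab has width at least $0.9\tau$ and lies within distance $3$ of $u$. For $X\sim N(u,I)$, conditionally on any value of $\theta_k^\top(X-u)$ in $[-3,3]$, the tail bounds of C.2 give $\mathbb P(X\in\Omega)\ge1/2$. The middle third of the slab thus has mass at least $c\tau$ under a measure that both query distributions dominate. At each of its points, any rule is wrong for one of the two instances, at an excess cost of at least $c\tau$. The two excess error probabilities sum to at least $c\tau^2$, and the same testing argument applies. ∎

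## D Proof of Theorem 2.1

For the upper bound, apply Theorem 2.2(a) with $\delta=1/6$, followed by Markov's inequality. The hypotheses give $\Lambda\le e^{2\rho}$ and the required sample size. The two-round claim is Proposition 2.4.

For the lower bound, take $J=\lfloor\rho/100\rfloor$. For large $C$ we have $J\ge J_0$, and
$$\alpha\le e^{2-\rho/50},\qquad \log K\le\frac{\rho}{100}\{\log(3600d)+\log\log n\}.$$
Since $\rho\log\log n\le\rho\log\rho+\log n$ and $\rho\le\sqrt d$, the assumption $\log n\ge C\rho\log d$ gives $n\ge\max\{d,K^{12},e^{4\rho}\}$.

Suppose that a protocol with $1\le B\le e^{\rho/200}$ achieves risk $Ad/n$ with probability at least $2/3$, where $A\le e^{\rho/200}$. Theorem 3.1 then forces
$$
\frac{c\,e^{-\rho/200}}{d}\le\frac{c}{Ad}\le B\alpha+dK^3\sqrt{B/n}\le e^{2-3\rho/200}+d\,e^{\rho/400-\rho}.
$$
This is false when $\rho\ge C\log d$ and $C$ is large. ∎
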